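# Stabilization of Switched Linear Systems at the Data-Rate Limit with a Quantizer That Knows Neither the Mode nor the Plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider continuous-time switched linear systems with state jumps and an average dwell time, whose sampled output reaches the controller at a finite bit rate. The controller knows the plant and the active mode, but the quantizer knows neither. We construct a single deterministic quantizer that depends only on the bit rate and the output dimension. For every disturbance-free plant that is uniformly observable from its samples, this quantizer has the same supremal positive decay rate as quantizers that are designed for the plant and observe its state and mode. Each smaller positive rate is achieved globally and with Lyapunov stability. For state estimation, in contrast, hiding the mode from the quantizer can multiply the required bit rate by $n-1$, where $n$ is the order of the plant.

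## I. Introduction

Control of a known linear time-invariant plant over a finite-rate channel is well understood [1]. Quantizers with an adjustable "zoom" parameter give asymptotic stability [2], and the eigenvalues of the plant determine the bit rate needed for a given speed of convergence [3], [4].

For a switched plant, one must also specify who observes the mode. Wakaiki and Yamamoto [5] give it to both the quantizer and the controller. They stabilize the plant by quantized output feedback under an average dwell-time condition [6], rescaling the quantizer at each switch to prevent saturation. Berger and Jungers [7] found the minimal bit rate for mode-dependent quantized state feedback, and in [8] they treated state estimation. In [9]–[11], the mode is observed on the sensor side and has to be transmitted.

In all these works the quantizer sees the mode and is designed for the plant. We ask whether either is necessary:

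*Can the quantizer be fixed before the plant is given, and never be told of a switch, at no cost in bit rate or decay rate?*

The answer is yes for disturbance-free plants that are uniformly observable from their samples, provided that the controller knows the plant and the mode. To our knowledge, the minimal rate for such a mode-blind quantizer was not known even when it is designed for a given switched plant.

The difficulty is geometric. The uncertainty of the controller is a thin ellipsoid whose position and orientation depend on the switching signal. The usual rate-optimal quantizers align their cells with this ellipsoid, which a mode-blind quantizer cannot do. Identifying the plant would not remove the problem, because every switch brings a new unknown. In fact, for state estimation the required rate can grow by a factor of $n-1$. We therefore let the messages determine only a short list of possible states. The controller steers one member of the list toward the origin. Either the true output decreases as well, or that member is refuted.

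Several ingredients come from earlier work. Reusing labels when the receiver has side information is the binning of Slepian and Wolf [12], and Lemma 3.1 uses the standard random-coding argument for list decoding [13]. The cost of zero-error binning, and its reduction by interaction, were studied in [14] and [15]. In control, Sahai and Mitter [16] used randomly labelled lattice cells for a given time-invariant plant, with probabilistic guarantees. The work [17] treats what a sensor does not know as side information at the controller. Using the input to extract information from a quantizer goes back to Delchamps [18], and discarding refuted candidates is the principle of unfalsified control [19]. The recent paper [20] stabilizes unknown time-invariant plants from sufficiently finely quantized states, given bounds on their matrices. Our result differs from these in that one quantizer is optimal for all plants in the class, with guarantees for every admissible switching signal.

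Section II describes the closed loop and states the main result, Theorem 2.2. Section III constructs the quantizer and analyzes one epoch of its operation. Section IV proves convergence and Lyapunov stability. Section V gives the example on estimation, and Section VI concludes.

*Notation:* We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the induced matrix norm. The singular values of $\Psi\in\mathbb R^{n\times n}$ are $s_1(\Psi)\ge\dots\ge s_n(\Psi)$. We put $\omega_k(\Psi):=s_1(\Psi)\cdots s_k(\Psi)$ and $\omega_0:=1$. Logarithms are to base 2, and $\lfloor\cdot\rfloor$ acts entrywise.

## II. Output feedback stabilization with a mode-blind quantizer

### A. Switched linear systems

The sampling period is our unit of time. The plant has finitely many modes $p\in\mathcal P$ and is given by

$$
\dot x=A_{\sigma}x+B_{\sigma}u,\qquad y=C_{\sigma}x, \tag{1}
$$

with $x(t)\in\mathbb R^n$ and $y(t)\in\mathbb R^{n_y}$. At a switching time $t$, the state jumps to $x(t)=J_{\sigma(t),\sigma(t^-)}x(t^-)$. The jump matrices may be singular.

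Fix $\tau_a>0$ and $N_0\ge1$. Let $\mathcal S$ be the set of right-continuous, piecewise constant signals $\sigma$ whose number of switches in $(s,t]$ satisfies

$$
N_\sigma(t,s)\le N_0+(t-s)/\tau_a\qquad(t>s\ge0). \tag{2}
$$

This set is invariant under time shifts. By (2), the transition matrix of (1), including the jumps, satisfies

$$
\|\Phi_\sigma(t,s)\|\le 2^{\Gamma(t-s+1)}\qquad(\sigma\in\mathcal S,\ t\ge s) \tag{3}
$$

for some $\Gamma>0$.

**Assumption 2.1 (uniform observability from samples).** There are an integer $w_0\ge0$ and a constant $c_0>0$ such that

$$
|\Phi_\sigma(w_0,0)\xi|\le c_0\max_{k=0,\dots,w_0}|C_{\sigma(k)}\Phi_\sigma(k,0)\xi|\qquad(\sigma\in\mathcal S,\ \xi\in\mathbb R^n).
$$

This holds if the state is measured. It also holds if each pair $(C_p,e^{A_p})$ is observable and $\tau_a>n-1$. Indeed, take an integer $m>N_0+m(n-1)/\tau_a$. One of any $m$ consecutive intervals of length $n-1$ contains no switch, and its $n$ samples determine the state. Thus plants with observable modes, as in [5], satisfy the assumption whenever the sampling period is short enough. See also Remark 4.1.

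### B. Quantizer

A *quantizer of rate* $R>0$ sends $\lfloor Rk\rfloor-\lfloor R(k-1)\rfloor$ bits at each time $k=1,2,\dots$ over a noiseless channel. We compare two types.

- It is *mode-blind* if these bits are functions of $y(0),y(1),\dots,y(k)$ only.
- It is *informed* if they may be arbitrary functions of $x(0)$ and $\sigma|_{[0,k]}$.

An informed quantizer designed for a given plant and controller can compute all past states and inputs.

### C. Controller

A controller generates a locally integrable input. The value $u(t)$ depends on $\sigma|_{[0,t]}$ and on the bits received up to time $t$. The closed loop *attains the decay rate* $\beta$ if

$$
\sup\{2^{\beta t}|x(t)|:\ t\ge0,\ |x(0)|\le1,\ \sigma\in\mathcal S\}<\infty .
$$

Let $\alpha^*\le\infty$ be the supremum of the rates attained by controllers that are told $x(0)$ exactly. For example, $\alpha^*>0$ if some feedback $u=K_\sigma x$ makes (1) exponentially stable uniformly over $\mathcal S$. Such a feedback exists when the modes are stabilizable and $\tau_a$ is large [6].

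### D. Main result

With $t$ ranging over the integers, define

$$
\lambda_k:=\limsup_{t\to\infty}\frac1t\log\sup_{\sigma\in\mathcal S}\omega_k(\Phi_\sigma(t,0)),\qquad
\beta^*:=\min\Big\{\alpha^*,\ \min_{1\le k\le n}\frac{R-\lambda_k}{k}\Big\}.
$$

The number $H:=\max\{0,\lambda_1,\dots,\lambda_n\}$ is the counterpart for $\mathcal S$ of the worst-case entropy in [7], [8]. We have $\beta^*>0$ if and only if $\alpha^*>0$ and $R>H$.

**Theorem 2.2.** For every $n_y\ge1$ and $R>0$, there is a deterministic mode-blind quantizer $\mathcal Q$ of rate $R$ with the following property. Let any plant (1) with $n_y$ outputs, and any $\tau_a$ and $N_0$, be given such that Assumption 2.1 holds.

*(i) Convergence and Lyapunov stability:* If $0<\beta<\beta^*$, then there is a controller for $\mathcal Q$ such that, for each $\varepsilon\in(0,1)$ and some constant $c_\varepsilon$,

$$
|x(t)|\le c_\varepsilon\max\{|x(0)|^{1-\varepsilon},|x(0)|^{1+\varepsilon}\}\,2^{-\beta t} \tag{4}
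$$

for all $t\ge0$, $x(0)\in\mathbb R^n$, and $\sigma\in\mathcal S$.

*(ii) Optimality:* No informed quantizer of rate $R$, with any controller, attains a decay rate greater than $\beta^*$.

The quantizer $\mathcal Q$ is independent of the order, the matrices, and the number of modes of the plant. It is also independent of $\tau_a$, $N_0$, and $\beta$.

Part (ii) is the usual volume argument. Suppose that $\beta$ is attained. A controller that is told $x(0)$ can simulate the quantizer, so $\beta\le\alpha^*$. For fixed $\sigma$, at most $2^{Rt}$ inputs occur on $[0,t]$. Hence $\Phi_\sigma(t,0)[-1,1]^n$ is covered by $2^{Rt}$ balls of radius $c2^{-\beta t}$, with $c$ independent of $\sigma$ and $t$. Projecting onto the $k$ leading left singular directions and comparing volumes gives $\omega_k(\Phi_\sigma(t,0))\le c'2^{(R-k\beta)t}$. Thus $\lambda_k\le R-k\beta$ for each $k$.

Sections III and IV prove part (i).

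## III. The proof of decay over one epoch

We divide time into *epochs* $[t_j,t_{j+1})$, $j\ge j_0$, with $t_{j_0}=0$. The large integer $j_0$ depends only on $n_y$ and $R$. The parameters of epoch $j$ are

$$
w=\lceil\sqrt{\log j}\,\rceil,\qquad \ell=j^2,\qquad T=j^3,\qquad D=wT,
$$

$$
d=n_y(w+1),\qquad L=w^7,\qquad M=2^{\lfloor RT-(R+1)\ell\rfloor}.
$$

The epoch has length $D$. It consists of $w$ *blocks* of length $T$, and each block consists of $j$ *rounds* of length $\ell$. We write $w_j$ and $D_j$ when the index matters. We take $j_0$ so large that, for $j\ge j_0$,

$$
M\ge2,\quad d\le w^3,\quad w^6>4w^5+R,\quad L^w\le j,\quad w_{j+1}\le j . \tag{5}
$$

### A. Labelling the cells

Call a subset of $\mathbb Z^d$ a *tube* if it has the form

$$
Z(g,G)=\{z\in\mathbb Z^d:\ |z-g-G\zeta|\le w+2\ \text{ for some }\zeta\in[-1,1]^w\},
$$

where $g\in\mathbb Z^d$, $G\in\mathbb Z^{d\times w}$, and the entries of $G$ have modulus at most $2^{wT}$. One labelling works for tubes of all positions and orientations.

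**Lemma 3.1.** There is a map $q:\mathbb Z^d\to\{1,\dots,M\}$ such that each label occurs fewer than $L$ times in every tube with at most $M2^{-T/w}$ points.

*Proof.* Put $P=2^{2wT}$. Label the points of $(\mathbb Z/P\mathbb Z)^d$ independently and uniformly, and extend the labelling periodically. A tube has diameter at most $2w2^{wT}+2w+4<P$, so its points have independent labels. If $\#Z\le M2^{-T/w}$, then the probability that some label occurs at least $L$ times in $Z$ is at most

$$
M\binom{\#Z}{L}M^{-L}\le M2^{-LT/w}\le2^{(R-w^6)T}.
$$

This event depends only on $G$ and on $g$ modulo $P$. There are at most $P^{d(w+1)}\le2^{4w^5T}$ such pairs. By (5), the probabilities sum to less than one. ∎

We fix such a map for each $j$. It can be found by a finite search, and no randomness is used during operation.

### B. Update rule of the quantizer

In the rest of this section, time is measured from $t_j$. Round $r=0,\dots,wj-1$ starts at time $r\ell$, and its *record* is

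$$
Y_r:=(y(r\ell),y(r\ell+1),\dots,y(r\ell+w))\in\mathbb R^d .
$$

Let $a_j:=|Y_0|$. We call the epoch *regular* if $2^{-j^5}<a_j\le2^{j^5}$. The quantizer $\mathcal Q$ sends three kinds of messages.

*1) Magnitudes.* Let $\langle Y\rangle_E$ be the least element of $\{2^{-E},2^{-E+1},\dots,2^E,\infty\}$ that is at least $|Y|$. During $(r\ell+w,r\ell+j]$, the quantizer sends

$$
\rho_0:=\langle Y_0\rangle_{j^5},\qquad \rho_r:=\langle Y_r\rangle_{2j^5}\quad(r\ge1).
$$

This takes $O(\log j)$ bits, whereas more than $R(j-w)-1$ are available. For large $j_0$, at least one bit is left over. The value $\rho_0$ shows whether the epoch is regular, and in that case $\rho_0\le2a_j$.

*2) Labels.* In a regular epoch, the "zoom" parameter and the cell index of block $i=0,\dots,w-1$ are

$$
\mu_i:=\rho_0\,2^{-b_jiT},\qquad z_i:=\lfloor Y_{ij}/\mu_i\rfloor ,
$$

where $b_j\ge0$ is defined next. For $i\ge1$, the label $q(z_i)$ is sent in the intervals $(r\ell+j,(r+1)\ell]$ of block $i$. Together they carry more than $j(R(\ell-j)-1)\ge\log M$ bits. In an irregular epoch, no labels are sent. All unused bits are zero.

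*3) Zoom speed.* Call epoch $j$ *successful* if

$$
a_{j+1}\le2^{-(b_j-w_j^{-1/2})D_j}a_j .
$$

Starting from $b_{j_0}=0$, set

$$
b_{j+1}:=\begin{cases}b_j+j^{-2/3}&\text{if epoch $j$ is successful},\\ \max\{0,\ b_j-j^{-1/3}\}&\text{otherwise}.\end{cases} \tag{6}
$$

One bit announcing the outcome accompanies the first magnitude of epoch $j+1$. The controller therefore knows $b_{j+1}$.

This defines $\mathcal Q$ without reference to any plant.

### C. Capturing the state in a list

Now fix a plant and $\beta\in(0,\beta^*)$. Choose $\beta<\beta_1<\beta_2<\beta^*$ and $\eta\in(0,R)$ such that

$$
\lambda_k<R-\eta-k\beta_1\qquad(k=1,\dots,n). \tag{7}
$$

Since $\beta_2<\alpha^*$, scaling and shift invariance give a *steering input* for each state $\xi$ and each time $s$. It depends causally on $\sigma$, and it makes the solution with $x(s)=\xi$ satisfy

$$
|x(t)|\le O(1)\,2^{-\beta_2(t-s)}|\xi|\qquad(t\ge s). \tag{8}
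$$

From here on, the constants in $O(\cdot)$ depend only on the plant, $\mathcal S$, $R$, and the numbers just chosen. We use an integer $j_*\ge2j_0$ that is sufficiently large in terms of the same data. In particular, $w\ge\max\{n,w_0\}$ for $j\ge j_*$. Then Assumption 2.1 shows that any solution with zero input on $[r\ell,r\ell+w]$ satisfies

$$
|x(r\ell+w)|\le c_0|Y_r|. \tag{9}
$$

A *candidate* is a solution of (1) on the epoch with the actual switching signal, the actual input, and an arbitrary state at the start of the epoch. A candidate is *alive* at time $t$ if its records reproduce all magnitudes and labels of this epoch that have been completely received by time $t$. Its labels are computed with the actual values $\mu_i$. The true trajectory is always alive, and a candidate that is no longer alive never becomes alive again.

Call epoch $j$ *active* if $j\ge j_*$, the epoch is regular, and $b_j\le\beta_1$.

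**Controller.** Apply $u=0$ on $[r\ell,r\ell+j)$ in every round, and throughout every inactive epoch. At time $r\ell+j$ of an active epoch, pick any candidate $\hat x$ that is alive. Apply the steering input for $\hat x(r\ell+j)$ until the end of the round.

For the analysis, fix an active epoch, put $b=b_j$, and group the candidates into *clusters*. Generation $0$ has one cluster, consisting of the candidates whose first record has magnitude $\rho_0$. To obtain generation $i\ge1$, split each cluster of generation $i-1$ according to the value of $z_i$. Keep the nonempty parts whose label is the transmitted one.

**Lemma 3.2.** If $j_*$ is large enough, then there are at most $L^i$ clusters of generation $i$. Two members $x',x''$ of such a cluster satisfy

$$
|x'(t)-x''(t)|\le2^{O(T)}\mu_i \tag{10}
$$

at all times $t\in[iT+w,(i+3)T]$ of the epoch.

*Proof.* The records of $x'$ and $x''$ in round $ij$ differ by at most $2\mu_i$. The difference $x'-x''$ is a solution with zero input, so (9) gives

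$$
|x'(iT+w)-x''(iT+w)|\le2c_0\mu_i. \tag{11}
$$

Together with (3), this proves (10).

It remains to show that a cluster of generation $i\le w-2$ contains at most $L$ clusters of generation $i+1$. Put

$$
\Psi:=2^{bT}\Phi_\sigma((i+1)T,iT+w).
$$

Let $W$ be the matrix that maps a state at time $(i+1)T$ to its record under zero input. Then $\|W\|\le2^{O(w)}$. By (11), the vectors $Y_{(i+1)j}/\mu_{i+1}$ of all members of the cluster lie in a set

$$
K=g+G[-1,1]^n,\qquad G:=2c_0W\Psi .
$$

The entries of $G$ have modulus at most $2^{O(T)}$, which is at most $2^{wT}$ for large $j$. Round $g$ and $G$ down and append $w-n$ zero columns to $G$. The resulting tube $Z$ contains $\lfloor v\rfloor$ for every $v\in K$, since the rounding errors total at most $n+2$. Moreover, each point of $Z$ is within distance $2w+3$ of $K$.

By the singular value decomposition, $\Psi[-1,1]^n$ is covered by

$$
O(1)\prod_{k=1}^n\max\{1,s_k(\Psi)\}=O(1)\max_{0\le k\le n}\omega_k(\Psi)
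$$

balls of radius one. For $k\ge1$ and large $j$, (7) and $b\le\beta_1$ yield

$$
\omega_k(\Psi)\le2^{k\beta_1T}\,2^{(R-\eta-k\beta_1)(T-w)}\le2^{(R-\eta)T+O(w)}.
$$

The last bound also holds for $k=0$, because $\eta<R$. The image of each ball under $2c_0W$ has diameter at most $2^{O(w)}$. After translation by $g$ and enlargement by $2w+3$, it contains at most $2^{O(wd)}$ lattice points. Hence, for large $j$,

$$
\log\#Z\le(R-\eta)T+O(w^4)\le\log M-T/w .
$$

By Lemma 3.1, fewer than $L$ points of $Z$ carry the transmitted label. ∎

### D. Refuting candidates while "zooming in"

The controller need not find out which cluster is the true one. It is enough that each cluster can mislead it only once.

**Theorem 3.3.** If $j_*$ is large enough, then every active epoch is successful, and

$$
|x(t)|\le2^{O(T)}a_j\qquad(w\le t\le D+j). \tag{12}
$$

*Proof.* Consider a round $r$ of block $i$, and put $i^-:=\max\{i-1,0\}$. The labels of the earlier blocks have been received. Hence the candidate $\hat x$ picked in this round belongs to a cluster of generation $i^-$.

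For $r\le wj-2$, call the round *good* if some member of that cluster is alive at time $(r+1)\ell+j$. Otherwise call it *bad*. No member of the cluster of a bad round can be picked again. By Lemma 3.2 and (5), the number of bad rounds is therefore at most

$$
\sum_{i<w}L^i\le L^w\le j. \tag{13}
$$

Suppose that $\rho_r<\infty$. Both $x$ and $\hat x$ have records of norm at most $\rho_r$ in round $r$, and the input vanishes on $[r\ell,r\ell+j)$. By (9) and (3), both solutions are bounded by $2^{O(j)}\rho_r$ on $[r\ell+w,r\ell+j]$.

We apply (8) to $\hat x$ and (3) to $x-\hat x$. Since the input also vanishes during the first $j$ time units of the next round, we obtain

$$
|x(t)|\le2^{O(\ell)}\rho_r\qquad(r\ell+w\le t\le(r+1)\ell+j). \tag{14}
$$

For $r\le wj-2$, the next record of $\hat x$ similarly satisfies

$$
|\hat Y_{r+1}|\le2^{-\beta_2\ell+O(j)}\rho_r .
$$

In a good round, some member of the cluster of $\hat x$ has a record $Y'_{r+1}$ of magnitude $\rho_{r+1}$. By (10),

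$$
|Y'_{r+1}|\le2^{-\beta_2\ell+O(j)}\rho_r+2^{O(T)}\mu_{i^-}. \tag{15}
$$

Define $v_r:=2^{br\ell}\rho_r/\rho_0$, so that $v_0=1$. Suppose for the moment that $\rho_{r+1}<\infty$. Then $\rho_{r+1}\le\max\{2|Y|,2^{-2j^5}\}$ for every record $Y$ of that magnitude. The second term contributes at most $2^{\beta_1D-j^5}\le1$ to $v_{r+1}$. Also,

$$
2^{b(r+1)\ell}\mu_{i^-}/\rho_0\le2^{2\beta_1T}.
$$

Since $b\le\beta_1<\beta_2$ and $\ell=j^2$, (15) gives $v_{r+1}\le v_r/2+2^{O(T)}$ in a good round when $j$ is large. In a bad round we use (14) instead. Thus there is a constant $c>0$ such that

$$
v_{r+1}\le\begin{cases}\max\{v_r,\ 2^{cT}\}&\text{in a good round},\\ \max\{2^{c\ell}v_r,\ 1\}&\text{in a bad round}.\end{cases} \tag{16}
$$

Let $\kappa_r$ be the number of bad rounds before round $r$. By (13), $\ell\kappa_r\le T$. We claim that

$$
v_r\le2^{c(T+\ell\kappa_r)}\le2^{2cT}\qquad(0\le r\le wj-1). \tag{17}
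$$

This is true for $r=0$. If it holds for some $r\le wj-2$, then (14) gives

$$
|Y_{r+1}|\le2^{O(T)}\rho_0\le2^{O(T)+j^5}\le2^{2j^5}
$$

for large $j$. So $\rho_{r+1}$ is finite, (16) applies, and (17) holds for $r+1$.

Now (12) follows from (14), (17), and $\rho_0\le2a_j$. For the last round, the same estimates and $w_{j+1}\le j$ give

$$
a_{j+1}\le2^{-bD+O(T)}a_j .
$$

For large $j$, the $O(T)$ term is at most $\sqrt w\,T=w^{-1/2}D$. Hence the epoch is successful. ∎

## IV. The proof of convergence and Lyapunov stability

We return to absolute time and put $\mathcal I_j:=[t_j+w_j,\ t_{j+1}+w_{j+1}]$. For $j\ge2j_0$, the time $t_j$ lies between two positive constant multiples of $w_jj^4$. Consequently,

$$
D_j=O(t_j/j),\qquad t_{2j}=O(t_j),\qquad t_j=o(j^5). \tag{18}
$$

There are three steps:

1. Bound the growth of the state over an arbitrary epoch.
2. Show that (6) produces the decay rate $\beta$ along a run of regular epochs.
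3. Account for the irregular epochs and for the dependence on $x(0)$.

**1)** There is a constant $c_1>0$, independent of $j_*$, such that for all $j\ge j_*$,

$$
a_{j+1}\le2^{c_1D_j}a_j,\qquad |x(t)|\le2^{c_1D_j}a_j\quad(t\in\mathcal I_j). \tag{19}
$$

For active epochs this follows from (12). In the other epochs the input is zero, and it follows from (9) and (3).

**2)** Let $j_*\le i\le k$, and suppose that all epochs $j$ with $i<j<k$ are regular. We claim that, if $j_*$ is large enough,

$$
2^{\beta t}|x(t)|\le2^{O(t_i)}a_i\qquad(t\in\mathcal I_k). \tag{20}
$$

For $k\le2i$, this follows from (18) and (19). Assume that $k>2i$.

Some $j\in(i,2i]$ has $b_j>\beta_1$. Otherwise epochs $i+1,\dots,2i-1$ would all be active and hence successful. This would give $b_{2i}\ge(i-1)(2i)^{-2/3}>\beta_1$, a contradiction.

By Theorem 3.3, an epoch $j\in(i,k)$ can be unsuccessful only if $b_j>\beta_1$. Hence (6) yields

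$$
b_j\ge\beta_1-i^{-1/3}>0\qquad(2i\le j\le k).
$$

Each unsuccessful epoch in $[2i,k)$ lowers the zoom speed by at least $k^{-1/3}$. All the increases before epoch $k$ sum to at most $\sum_{j<k}j^{-2/3}\le3k^{1/3}$. The speed starts at zero and stays nonnegative, so there are at most $3k^{2/3}$ such epochs. Their total length $F$ satisfies

$$
F\le3k^{2/3}D_k=O(k^{-1/3})\,t_k .
$$

Put $\delta:=i^{-1/3}+w_i^{-1/2}$. Each successful epoch in $[2i,k)$ satisfies $a_{j+1}\le2^{-(\beta_1-\delta)D_j}a_j$. Using (19) for all other epochs in $[i,k)$, we get

$$
a_k\le2^{(c_1+\beta_1)(t_{2i}+F)-(\beta_1-\delta)t_k}\,a_i .
$$

If $t\in\mathcal I_k$, then $t\le t_k+2D_k$. Therefore (18) and (19) give

$$
2^{\beta t}|x(t)|\le2^{O(t_i)-\left(\beta_1-\beta-\delta-O(k^{-1/3})\right)t_k}\,a_i .
$$

The expression multiplying $t_k$ in parentheses is positive when $j_*$ is large. This proves (20). We now fix $j_*$.

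**3)** The input vanishes up to time $t_{j_*}+w_{j_*}$, so (4) holds up to that time by (3). Moreover, (3) and (19) give

$$
a_i\le2^{O(t_i)}|x(0)|\qquad(i\ge j_*). \tag{21}
$$

Let $t\in\mathcal I_k$ with $k\ge j_*$. If no epoch in $(j_*,k]$ is irregular, we use (20) and (21) with $i=j_*$. They bound $2^{\beta t}|x(t)|$ by a constant multiple of $|x(0)|$, which implies (4).

Otherwise, let $i$ be the last irregular epoch in $(j_*,k]$. Then $a_i\le2^{-i^5}$ or $a_i>2^{i^5}$. In either case,

$$
a_i\le2^{-\varepsilon i^5}\max\{a_i^{1-\varepsilon},a_i^{1+\varepsilon}\}.
$$

Combining this with (20) and (21), we obtain

$$
2^{\beta t}|x(t)|\le2^{O(t_i)-\varepsilon i^5}\max\{|x(0)|^{1-\varepsilon},|x(0)|^{1+\varepsilon}\}.
$$

Since $t_i=o(i^5)$, the first factor on the right is bounded uniformly in $i$. This proves (4) and completes the proof of Theorem 2.2. ∎

**Remark 4.1.** Suppose that the quantizer may sample $y$ at an increasing frequency while keeping its bit rate. Then Assumption 2.1 can be replaced by observability of each pair $(C_p,A_p)$, with any $\tau_a>0$.

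To see this, take the records on a grid of spacing $1/w$, so that $d=n_y(w^2+1)\le w^3$ for large $j_0$. Only (9) needs a new proof. The last unit interval of a record contains a switch-free interval of length $\tau=(N_0+1+1/\tau_a)^{-1}$. Observability gives $\max_{0\le t\le\tau}|C_pe^{A_pt}\xi|\ge c|\xi|$ for some $c>0$. Restricting $t$ to the grid lowers the left side by at most $O(1/w)|\xi|$. Together with (3), this yields (9) for large $w$.

## V. An example: estimation needs the mode

Set $u=0$. We say that a quantizer *permits estimation* if there is an estimator whose error at the sampling times tends to zero, uniformly in $|x(0)|\le1$ and $\sigma\in\mathcal S$. The estimator uses the received bits and the past of $\sigma$.

An informed quantizer permits estimation at any rate $R>H$. It covers the propagated uncertainty by small balls, as in Lemma 3.2, and sends the index of a ball containing the state; compare [8]. A mode-blind quantizer can need much more.

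**Theorem 5.1.** For all integers $n\ge3$ and $\tau_a\ge1$, there are $N_0$ and a plant of order $n$, with $B_p=C_p=I$ and $H>0$, such that:

1. For every $R>H$, the quantizer $\mathcal Q$ and a suitable controller achieve (4) with some $\beta>0$.
2. For $R<(n-1)H$, no mode-blind quantizer of rate $R$ permits estimation, even if it is designed for this plant.

*Proof.* Write $x=(\xi,\theta)\in\mathbb R^{n-1}\times\mathbb R$. Balls and diameters in this proof are Euclidean.

We use modes $0,\dots,m-1$ arranged in a cycle, each with $\dot\theta=0$. Mode $0$ has $A_0=0$. Every matrix in $SO(n-1)$ is a product of rotations in a fixed sequence of coordinate planes, by the Givens factorization. After mode $0$, the cycle runs through:

- modes that rotate $\xi$ in these planes at angular speed $7m$;
- a second copy of these modes;
- the translation modes $\dot\xi=\pm7m\theta e_i$, $i=1,\dots,n-1$.

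The jump between the two groups of rotations is $\operatorname{diag}(2,1,\dots,1)$. The other jumps along the cycle are $I$, and all jumps off the cycle are $0$. Put $N_0=2m$ and $\nu=m\tau_a$.

A *burst* runs through the cycle between two consecutive samples and spends a time in $(0,1/m]$ in each nonzero mode. A signal with one burst every $\nu$ time units satisfies (2). When $\theta=1$, a burst can realize any map

$$
\xi\mapsto\xi+\Pi\xi+v, \tag{22}
$$

where $\Pi$ is an orthogonal projection of rank one and $|v|\le6$.

We first show that $H=1/\nu$. Repeated doubling along $e_1$ gives $\lambda_1\ge1/\nu$. Conversely, a signal with $\Phi_\sigma(t,0)\ne0$ follows the cycle, so it makes at most $3+t/\nu$ doubling jumps. Rescaling $\theta$ leaves each $\lambda_k$ and each jump matrix unchanged, and brings all $A_p$ arbitrarily close to skew-symmetric matrices. Since $\omega_k$ is submultiplicative and equals $2$ for the doubling jump, we get $\lambda_k\le1/\nu$.

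Since $B_p=I$, we have $\alpha^*=\infty$. The first assertion now follows from Theorem 2.2.

For the second, suppose that a mode-blind quantizer of rate $R$ permits estimation. Choose $k_0$ so that the Euclidean error is at most $1/2$ from time $k_0$ on, and put $k_i=k_0+i\nu$. Let $X_{-1}$ be the unit ball of $\mathbb R^{n-1}$, and let $f_0$ be the identity. We construct nested sets $X_i$ and similarities $f_i$ of ratio $2^i$.

To a point $\xi$ we associate the sample sequence that equals $(\xi,1)$ before time $k_1$, and $(f_i(\xi),1)$ for $k_i\le k<k_{i+1}$. The induction hypothesis at stage $i$ is as follows:

- The set $f_i(X_{i-1})$ lies in the ball of radius $2$ about the origin.
- For any two points of $X_{i-1}$, one switching signal generates both sample sequences up to time $k_i$. It stays in mode $0$ except for bursts just before $k_1,\dots,k_i$.

This holds for $i=0$. At stage $i$, partition $X_{i-1}$ according to the bits sent up to time $k_i$, and let $X_i$ be a class of largest outer Lebesgue measure. The estimator cannot distinguish two points of $X_i$ under their common switching signal. Hence

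$$
\operatorname{diam}f_i(X_i)\le1. \tag{23}
$$

Choose $c\in f_i(X_i)$ and set $f_{i+1}:=2(f_i-c)$. By (23), $f_{i+1}(X_i)$ lies in the ball of radius $2$. Given distinct $\zeta,\zeta'\in f_i(X_i)$, let $\Pi$ be the projection onto the span of $\zeta-\zeta'$, and put

$$
v:=(I-\Pi)\zeta-2c=(I-\Pi)\zeta'-2c .
$$

Then $|v|\le6$, and (22) sends $\zeta$ to $2(\zeta-c)$ and $\zeta'$ to $2(\zeta'-c)$. This establishes the hypothesis at stage $i+1$.

By subadditivity, $X_i$ has outer measure at least $2^{-Rk_i}\operatorname{vol}(X_{-1})$. By (23), its outer measure is at most $2^{-i(n-1)}\operatorname{vol}(X_{-1})$. Letting $i\to\infty$ gives $R\ge(n-1)/\nu=(n-1)H$. ∎

**Remark 5.2.** When $C_p=I$, the factor $n-1$ cannot be replaced by a number larger than $n$. Fix a large integer $T$, and let $P:=\lceil4\sup_\sigma\|\Phi_\sigma(T,0)\|\rceil+2$. A mode-blind quantizer can send $\lfloor2^ix(iT)\rfloor$ modulo $P$ for $i=1,2,\dots$. The estimator recovers these vectors recursively, because the possible values of each have diameter less than $P$. For large $T$, this permits estimation at any given rate $R>nH$.

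## VI. Concluding remarks

For disturbance-free switched linear systems with an average dwell time that are uniformly observable from their samples, knowledge of the plant and the mode is needed only at the controller. One fixed quantizer matches all informed quantizers in both the threshold bit rate and the supremal decay rate. Theorem 5.1 shows that the same rate need not support a convergent observer, which is why our controller uses its input to test candidates.

The result concerns asymptotic rates. The quantizer has growing memory, the constants in (4) are very large, and the controller is much more complex than the observer-based one in [5]. We make no claim of robustness to disturbances. Efficiently computable labellings, and the case of modes that are only detectable, remain open.
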